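# How much can dynamic control save in anti-coordination network games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider players who learn by eliminating dominated actions in an anti-coordination game on a bipartite network with payoff constants $c_0,c_1>0$. A controller forces actions, statically or dynamically, in order to reach maximum anti-coordination. We bound the advantage of dynamic control. Let $k=\lceil 1/\min(c_0,c_1)\rceil$. If a dynamic policy succeeds by controlling only the players in a set $X$, and $e$ links leave $X$, then a static policy succeeds with at most $|X|+\frac{k}{k+1}e$ players. For all payoff constants in $(0,1)$ there are trees on which this bound is an equality. There are also trees on which two interventions suffice while every static policy controls a constant fraction of the players. For the static and dynamic costs of Eksin and Paarporn, with the initial round charged, we prove $J_d\ge J_s/((d+1)n)$ on $n$-player networks of maximum degree $d$. This is asymptotically exact as $d$ grows if the payoff constants are below $1/2$ and are not reciprocals of integers.

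## I. Introduction

Selfish learning in a network can end at an outcome that is undesirable for the population, e.g., sick and healthy individuals may remain in contact during an epidemic. An authority that can dictate the actions of a few players may hold those actions fixed, or it may vary them over time. The second option is harder to plan and to implement, so it is useful to know how much it can save.

Eksin and Paarporn [1] formulate both options for anti-coordination games as the static and dynamic minimum player control for anti-coordination (MPCAC) problems. They show that the optimal costs satisfy $J_d\le 2J_s$ [1, Lemma 2]. The temporary policies they give for stars, odd lines and rings make exactly two interventions for each player in the static solution. These results leave open whether a well-timed policy can manage with far fewer players than the best static one.

Subsequent work treats a budgeted static problem through submodularity in expectation [2], and the equilibria and convergence times of uncontrolled dynamics [3]. Minimum control sets for supermodular games are studied in [4], and algorithms for sequential control of Boolean networks in [5]. Closest to our question, Soltani, Zehmakan and Hushmandi [6] show that, in threshold models, seeding at several times can be much cheaper than seeding once. Their goal is the all-positive state, so permanently holding the targeted nodes does at least as well as any schedule. This fails for anti-coordination, where the controller can gain by forcing a player to take the opposite of its final action. We are not aware of an earlier general lower bound on dynamic MPCAC in terms of static MPCAC.

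In this paper, we prove such bounds and construct networks that match them. We measure a dynamic policy by the number $D$ of distinct players it controls, by its total number $M$ of interventions, or by the cost $J_d$ of [1] with the initial round charged (Section III). Let $\kappa=k/(k+1)$. For fixed payoff constants, the suprema of the following ratios over networks of maximum degree at most $d$ are determined up to additive terms that do not depend on $d$.

| Ratio | At most | Supremum at least | Assumptions for the lower estimate |
|---|---|---|---|
| $J_s/D$ | $\kappa d+1$ | $\lfloor\kappa d\rfloor+1$ | $c_0,c_1<1$; $d\ge k+2$ |
| $2J_s/M$ | $\kappa d+1$ | $\lfloor\kappa d\rfloor-1$ | $c_0,c_1<1$; $d\ge k^2$ |
| $J_s/(nJ_d)$ | $d+1$ | $d-k$ | $c_0,c_1<1/2$; $1/c_0,1/c_1\notin\mathbb N$; $d\ge 2k+1$ |

The upper estimates hold for all positive payoff constants (Theorems 1 and 2). They do not depend on $n$, although one intervention can start a cascade through the whole network. The reason is that few players can ever be made to take both actions, however long the control lasts (Lemma 3). We use this fact to extract three static policies from a dynamic one, and a weighted average of their costs yields the constant $\kappa$ (Section IV). We then give the matching networks and identify cases in which timing does not help (Section V).

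## II. Anti-coordination network games

We use the model of [1]. Each player $i\in\mathcal N=\{1,\dots,n\}$ has a type $s_i\in\{0,1\}$, and $\mathcal S_s$ is the set of players of type $s$. The network is undirected, and every link joins opposite types. We write $\mathcal N_i$ for the neighbors of $i$, and $e(A,A')$ for the number of links between disjoint sets $A$ and $A'$. Player $i$ selects $a_i\in[0,1]$ and receives
$$u_i(a)=a_i\Big(1-c_{s_i}\sum_{j\in\mathcal N_i}a_j\Big).$$
The model in [1] takes $c_0,c_1\in(0,1)$. In Sections II–IV we only need $c_0,c_1>0$. Define
$$k_s=\lceil 1/c_s\rceil,\qquad \ell_s=\lfloor 1/c_s\rfloor+1,\qquad k=\max(k_0,k_1),\qquad \kappa=\frac{k}{k+1},$$
and let $k(i)=k_{s_i}$ and $\ell(i)=\ell_{s_i}$. We have $\ell_s=k_s$ unless $1/c_s$ is an integer, in which case $\ell_s=k_s+1$.

During learning, a player plays $0$, plays $1$, or is undecided, which is denoted by $\epsilon$. One step of the local learning algorithm [1, Algorithm 1] maps a profile $a\in\{0,\epsilon,1\}^n$ to $\Phi(a)$, where
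$$\Phi_i(a)=\begin{cases}1&\text{if fewer than }k(i)\text{ neighbors have }a_j\neq0,\\ 0&\text{if at least }\ell(i)\text{ neighbors have }a_j=1,\\ \epsilon&\text{otherwise.}\end{cases}\tag{1}$$
In particular, a player with fewer than $k(i)$ neighbors always updates to $1$.

## III. Maximum anti-coordination problem

A profile is *anti-coordinated* if every player is decided and no two neighbors both play $1$. A *policy* specifies sets $X^t\subseteq\mathcal N$ and forced actions $a_i^t\in\{0,1\}$ for $i\in X^t$, $t\ge0$. A player $i\notin X^t$ has $a_i^t=\epsilon$ if $t=0$, and $a_i^t=\Phi_i(a^{t-1})$ otherwise. An *intervention* is a pair $(i,t)$ with $i\in X^t$.

**Definition 1 (Static MPCAC).** A static policy *pins* the players of a set $Y$ to fixed actions at all times $t\ge 0$. It is feasible if $a^n$ is anti-coordinated. The minimum of $|Y|$ over feasible static policies is $J_s$.

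**Definition 2 (Dynamic MPCAC).** A policy is feasible if $a^t$ is anti-coordinated for all $t\ge n$. We denote by $D$, $M$ and $J_d$ the respective infima, over feasible policies, of
$$\Big|\bigcup_{t\ge0}X^t\Big|,\qquad \sum_{t\ge0}|X^t|,\qquad \frac1n\sum_{t=0}^n|X^t|+\limsup_{T\to\infty}\frac1T\sum_{t=n+1}^T|X^t|.$$

The value $M$ is infinite if control can never be lifted. The objective displayed in [1] starts its first sum at $t=1$, but the benchmark costs computed there also charge $t=0$. We follow the latter convention, since otherwise the controller could choose the whole initial profile for free.

The next lemma certifies a static policy by an order in which the players can decide. Such orders are standard in target set selection [7]. The proof is in the Appendix.

**Lemma 1.** *Under a static policy no decided player changes its action, and $a^t=a^n$ for $t\ge n$. Moreover, let $b$ be an anti-coordinated profile and let $Y\subseteq\mathcal N$. Suppose the players $i\notin Y$ have integer ranks $\tau_i$ such that*

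*(i) if $b_i=1$, then fewer than $k(i)$ neighbors $j\notin Y$ have $\tau_j\ge\tau_i$;*

*(ii) if $b_i=0$, then at least $\ell(i)$ neighbors $j$ have $b_j=1$ and satisfy $j\in Y$ or $\tau_j<\tau_i$.*

*Then pinning $Y$ to its actions in $b$ gives $a^n=b$. In particular, $J_s\le|Y|$.*

## IV. Lower bounds for dynamic control

### A. Decision records

From a dynamic policy we retain only the first time $p_i$ at which player $i$ plays $1$ and the first time $z_i$ at which it plays $0$. Controlled players are treated as if they had played both actions at time $0$.

**Definition 3 (Record).** A *record* for $X\subseteq\mathcal N$ assigns times $p_i,z_i\in\{0,1,\dots\}\cup\{\infty\}$ to the players. We require $p_i=z_i=0$ for $i\in X$, and the following for $i\notin X$.

- (R1) $1\le\min(p_i,z_i)<\infty$.
- (R2) If $p_i<\infty$, then at most $k(i)-1$ neighbors have $z_j\ge p_i$.
- (R3) If $z_i<\infty$, then at least $\ell(i)$ neighbors have $p_j<z_i$.
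- (R4) If $z_i=\infty$, then no neighbor has $z_j=\infty$.

A record partitions $\mathcal N\setminus X$ into the players that take only action $1$, only action $0$, or both:
$$I=\{i:z_i=\infty\},\qquad O=\{i:p_i=\infty\},\qquad B=\mathcal N\setminus(X\cup I\cup O).$$
The record is *stable* if there is an anti-coordinated profile $\bar a$, equal to $1$ on $I$ and to $0$ on $O$, in which every $i\notin X$ with $\bar a_i=0$ has at least $\ell(i)$ neighbors playing $1$.

**Lemma 2.** *Suppose a policy makes $a^t$ anti-coordinated for all $t\ge T$, where $T$ is finite.*

*(a) The set $\bigcup_{t\le T}X^t$ has a record.*

*(b) The set $\bigcup_{t\ge0}X^t$ has a stable record.*

*(c) If the policy makes $\mu<\infty$ interventions, then some set of at most $\mu/2$ players has a stable record.*

The proof is in the Appendix. Part (c) splits the dynamics by the parity of time, as is done for threshold models in [6, Lemma 1].

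Fix a record for $X$. We next name the neighbors whose decisions may have relied on player $j$:
$$L_j=\{i\in\mathcal N_j\cap O:z_i\ge p_j\}\quad(j\notin O),\qquad R_j=\{i\in\mathcal N_j\cap I:p_i\ge z_j\}\quad(j\in B).$$
Let $f(A)=\sum_{j\in A}|L_j|$ and $g(A)=\sum_{j\in A}|R_j|$. Note that $f(X)=e(X,O)$.

**Lemma 3.** *Every record satisfies $|B|+f(B)+g(B)\le e(X,B)$.*

*Proof.* Both (R2) and (R3) apply to each $i\in B$, and $\ell(i)\ge k(i)$. Subtracting the two counts and summing over $B$ gives
$$|B|\le\sum_{i\in B}\sum_{j\in\mathcal N_i}\big(\mathbf 1(p_j<z_i)-\mathbf 1(z_j\ge p_i)\big).$$
The term for $(i,j)$ equals $1$ if $j\in X$. It equals $-\mathbf 1(j\in L_i)$ if $j\in O$, and $-\mathbf 1(j\in R_i)$ if $j\in I$. A link with both ends in $B$ appears twice, and its two terms add up to
$$\big(\mathbf 1(p_j<z_i)-\mathbf 1(p_j\le z_i)\big)+\big(\mathbf 1(p_i<z_j)-\mathbf 1(p_i\le z_j)\big)\le0 .$$
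Hence $|B|\le e(X,B)-f(B)-g(B)$. ∎

The cancellation uses that each link influences both of its ends. It is in the spirit of the symmetry arguments for threshold networks in [8] and [9].

### B. Static policies obtained from a record

Let $C$ be the set of players in $B$ that have a neighbor in $I$, and let $F=B\setminus C$. Then $g(F)=0$. A neighbor in $I$ is always counted in (R2), so
$$|L_j|\le k-1\quad(j\in I),\qquad |L_j|\le k-2\quad(j\in C).\tag{2}$$

The first construction lets a chosen set $S$ play $1$ permanently and repairs the conflicts that this creates.

**Lemma 4.** *If $S\subseteq X\cup F$ contains no two neighbors, then*
$$J_s\le |X|+f(X\setminus S)+|B\setminus S|+f(B\setminus S)+k\,e(S\cap X,I).\tag{3}$$

*Proof.* Let $K$ be the set of players in $I$ with a neighbor in $S$. No player of $F$ has a neighbor in $I$, so $|K|\le e(S\cap X,I)$. Let $b$ equal $1$ on $S\cup(I\setminus K)$ and $0$ elsewhere. It is anti-coordinated by (R4) and the choice of $K$. Define
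$$Z=\big((X\cup B)\setminus S\big)\cup K,\qquad Y=X\cup Z\cup\bigcup_{j\in Z}L_j .$$
By (2), each $j\in K$ accounts for at most $k$ players of $Y$. Thus $|Y|$ is at most the right side of (3).

For $i\notin Y$, set $\tau_i=p_i$ if $b_i=1$, and $\tau_i=z_i$ if $b_i=0$. These ranks are finite. If $b_i=1$, then every unpinned neighbor $j$ has $\tau_j=z_j$, so (R2) gives condition (i) of Lemma 1.

The players with action $0$ in $b$ are those of $Z\cup O$. So an unpinned player $i$ with $b_i=0$ lies in $O$. By (R3), it has at least $\ell(i)$ neighbors $j$ with $p_j<z_i$. Each of them satisfies $j\notin O$ and $i\in L_j$. Since $i\notin Y$, we get $j\notin Z$, and hence $b_j=1$. Further, $j$ is pinned or $\tau_j=p_j<\tau_i$. This is condition (ii). ∎

The second construction reproduces the profile $\bar a$ without pinning any player in $C$.

**Lemma 5.** *If the record is stable, then*
$$J_s\le|X|+f(X)+|F|+f(B)+g(C).\tag{4}$$

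*Proof.* Take $b=\bar a$ and
$$Y=X\cup F\cup\bigcup_{j\in X\cup B}L_j\cup\bigcup_{j\in C}R_j .$$
Every player of $C$ has a neighbor in $I$, so $\bar a$ is $0$ on $C$. Give the unpinned players of $I$ the ranks $\tau_i=p_i$, and those of $O\cup C$ the ranks $\tau_i=z_i$. Condition (i) of Lemma 1 again follows from (R2).

For condition (ii), first let $i\in O\setminus Y$. The neighbors provided by (R3) are not in $X\cup B$, since otherwise $i$ would be pinned. So they lie in $I$, and each is pinned or has a smaller rank.

Now let $i\in C$. By stability, at least $\ell(i)$ neighbors of $i$ play $1$ in $\bar a$, and they lie in $X\cup F\cup I$. If such a neighbor $j$ is unpinned, then $j\in I\setminus R_i$, and so $\tau_j=p_j<z_i=\tau_i$. ∎

### C. Comparison of static and dynamic control

**Theorem 1.** *Let $c_0,c_1>0$. Suppose a policy keeps the profile anti-coordinated from some finite time on, and let $X$ be the set of players that it ever controls. Then*
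$$J_s\le|X|+\frac{k}{k+1}\,e(X,\mathcal N\setminus X).\tag{5}$$

*Proof.* Take the stable record from Lemma 2(b). Players of the same type are never neighbors, so Lemma 4 applies to $S=(X\cup F)\cap\mathcal S_0$ and to $S=(X\cup F)\cap\mathcal S_1$. These two sets partition $X\cup F$. Adding the two bounds gives
$$2J_s\le 2|X|+f(X)+k\,e(X,I)+|F|+f(F)+2|C|+2f(C).$$
We add $k-1$ times (4) and obtain
$$\begin{aligned}(k+1)J_s\le{}&(k+1)|X|+k\big(f(X)+e(X,I)+|F|+f(F)\big)\\&+2|C|+(k+1)f(C)+(k-1)g(C).\end{aligned}$$
By (2), $f(C)\le(k-2)|C|$. So the second line is at most $k\big(|C|+f(C)+g(C)\big)$, and
$$(k+1)J_s\le(k+1)|X|+k\big(e(X,O)+e(X,I)+|B|+f(B)+g(B)\big).$$
By Lemma 3, the last bracket is at most $e(X,O)+e(X,I)+e(X,B)=e(X,\mathcal N\setminus X)$. ∎

The proof is constructive: the cheapest of three explicit static policies satisfies (5). It places no restriction on the deadline or on the number of times a forced action changes. It also shows that (5) holds for every set $X$ that has a stable record.

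**Theorem 2.** *Let $c_0,c_1>0$. On a network of maximum degree at most $d$, the costs in Definition 2 satisfy*
$$D\ge\frac{J_s}{1+\kappa d},\qquad M\ge\frac{2J_s}{1+\kappa d},\qquad J_d\ge\frac{J_s}{(1+d)\,n}.$$

*Proof.* We have $e(X,\mathcal N\setminus X)\le d|X|$. The first two bounds follow by applying (5) to the sets in Lemma 2(b) and (c).

For the third bound, take a feasible policy and the record for $X=\bigcup_{t\le n}X^t$ from Lemma 2(a). Lemma 4 with $S=\emptyset$, followed by Lemma 3, gives
$$J_s\le|X|+e(X,O)+|B|+f(B)\le|X|+e(X,O)+e(X,B)\le(1+d)|X|.$$
The third objective in Definition 2 is at least $|X|/n$. ∎

## V. Worst-case networks

In this section $c_0,c_1\in(0,1)$, so all thresholds are at least $2$. An uncontrolled leaf therefore plays $1$ at every time $t\ge1$. Under a static policy, we say that player $i$ *ends at* $a_i^n$. By Lemma 1, it never plays the opposite action.

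### A. Latches

Attaching a *latch* to a player $u$, called its *parent*, adds the following new players:

- a *core* $w$ of the same type as $u$;
- $k(w)$ *arms*, each joined to $w$;
- $\ell(v)-1$ leaves joined to each arm $v$.

One arm, called the *gate*, is also joined to $u$. The latch is *set* when its arms play $0$ and its core and leaves play $1$.

**Lemma 6.** *(a) Suppose no player of a latch is controlled, and the parent plays $1$ at times $t$ and $t+1$, where $t\ge1$. Then the latch is set at all times from $t+3$ on.*

*(b) If no player of a latch is controlled, then its gate stays undecided up to and including the first time the parent plays $1$. In particular, under a feasible static policy, a latch whose parent ends at $0$ contains a pinned player.*

*(c) Under a feasible static policy, a latch whose gate ends at $1$ contains at least two pinned players.*

*Proof.* (a) The gate plays $0$ at times $t+1$ and $t+2$. Whenever the gate plays $0$, the core plays $1$ one step later, and all arms play $0$ one step after that. Induction gives the claim.

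(b) Suppose the core and the arms are undecided and the parent is not playing $1$. The core has $k(w)$ nonzero neighbors, none of which plays $1$. An arm $v$ has at least $\ell(v)\ge k(v)$ nonzero neighbors, of which at most $\ell(v)-1$ play $1$. By (1), the core and the arms remain undecided.

(c) The leaves of the gate end at $0$, so they are pinned, and there is at least one of them. The core also ends at $0$. Let $v$ be another arm. If neither $v$ nor any of its leaves were pinned, the leaves would end at $1$, and $v$ would have to end at $0$. This is impossible, because only $\ell(v)-1$ of its neighbors ever play $1$. ∎

### B. Tree networks

The tree $\mathcal T(m,r)$ has a *hub* $h$, whose type is chosen so that its neighbors have threshold $k(\cdot)=k$. We attach $m$ latches to the hub. We also join the hub to $r$ *relays* and attach $k-1$ latches to each relay. The hub has degree $m+r$, each relay has degree $k$, and all other degrees are at most $k+2$.

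The hub's own latches wait for it to play $1$, whereas the relays wait for it to play $0$. A dynamic policy can supply both actions in turn.

**Proposition 1.** *Let $c_0,c_1\in(0,1)$.*

*(a) For every $d\ge k+2$ there is a tree of maximum degree $d$ with $D=1$ and $J_s=1+\lfloor\kappa d\rfloor$. In particular, (5) can hold with equality whenever $k+1$ divides such a $d$.*

*(b) For every $d\ge k^2$ there is a tree of maximum degree $d$ with $n=O(k^2d)$ players for which $M\le2$, $J_d\le2/n$ and $J_s\ge\lfloor\kappa d\rfloor-1$.*

*Proof.* (a) Take $\mathcal T(m,r)$ with $r=\lceil d/(k+1)\rceil$ and $m=d-r=\lfloor\kappa d\rfloor$. Then $kr\ge m$.

Force the hub to play $1$ at times $1$ and $2$, and to play $0$ afterwards. The relays play $1$ from time $4$ on. By Lemma 6(a), all latches are set from time $7$ on, and the profile is then anti-coordinated. Since $n\ge7$, the policy is feasible. Theorem 1 gives $J_s\le m+1$.

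Suppose now that a feasible static policy pins at most $m$ players.

*Case 1: the hub ends at $0$.* By Lemma 6(b), each of its $m$ latches contains exactly one pinned player, and no other player is pinned. By Lemma 6(c), the gates of these latches never play $1$. A relay stays undecided while its $k$ neighbors are undecided, and its gates stay undecided until it has played $1$. So no relay decides before the hub does. The undecided hub thus never sees a neighbor playing $1$, and it cannot reach $0$. This is a contradiction.

*Case 2: the hub ends at $1$.* Each relay ends at $0$, so each of its $k-1$ latches contains a pinned player. If the relay is not itself pinned, then all its $k$ neighbors end at $1$. Its latches then contain at least $2(k-1)\ge k$ pinned players by Lemma 6(c). In either event, a relay and its latches contain at least $k$ pinned players.

It follows that $m=kr\ge k$, and that neither the hub nor any player in its own latches is pinned. By Lemma 6(b), the hub has at least $m\ge k(h)$ undecided neighbors until it plays $1$. Hence it never plays $1$, again a contradiction.

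Thus $J_s=m+1$. Since $J_s>0$, Theorem 2 excludes $D=0$.

(b) Take $r=\lceil d/(k+1)\rceil+1$ and $m=d-r=\lfloor\kappa d\rfloor-1$. From $d\ge k^2$ we get $d\ge k+2$, $m\ge1$ and $r\ge k+1\ge\ell(h)$. In $\mathcal T(m,r)$, delete one latch from each of $\ell(h)$ relays. These *short* relays have degree $k-1$, so they play $1$ at all times $t\ge1$ unless controlled.

Force the hub to play $1$ at times $1$ and $2$, and make no other intervention. The short relays keep the hub at $0$ from time $3$ on. As in (a), the profile is anti-coordinated from time $7\le n$ on.

Consider a feasible static policy. If the hub ends at $0$, then at least $m$ players are pinned by Lemma 6(b). If it ends at $1$, then each short relay is pinned, and so is a player in each of its $k-2$ latches. Every other relay accounts for $k$ pinned players, as in Case 2. The total is at least
$$kr-\ell(h)\ge\kappa d+k-(k+1)\ge m .$$
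Finally, the tree has $O(d)$ relays and latches, and each latch has $O(k^2)$ players. ∎

For fixed payoff constants, the trees in (b) have $J_s=\Theta(n)$ and $J_d\le2/n$. The inequality $J_d\le2J_s$ can therefore be loose by a factor of order $n^2$. By Theorem 2, no larger order is possible.

### C. Networks with chained blocks

The third bound in Theorem 2 has $d$ where the first two have $\kappa d$. This difference is real. The cost $J_d$ does not charge a finite number of interventions made after time $n$, and the next construction exploits this.

**Proposition 2.** *Let $c_0,c_1\in(0,1/2)$, where neither $1/c_0$ nor $1/c_1$ is an integer. For all integers $d\ge2k+1$ and $q\ge1$, there is a network of maximum degree at most $d$ with*
$$J_s\ge2q(d-k)\qquad\text{and}\qquad J_d\le(2q+4)/n .$$
*Hence the supremum of $J_s/(nJ_d)$ over such networks is at least $d-k$.*

*Proof.* Here $k(i)=\ell(i)\ge3$ for all $i$. Take $q$ pairs of *hubs*, with opposite types in each pair, and give each hub $h$ exactly $k(h)$ leaves. Join the two hubs of each pair by $d-k$ internally disjoint paths with two interior players each. We call these *middle players*, and the two on one path are *partners*. There are $\nu=q(d-k)$ middle players of each type. For each middle player $i$ we add the following.

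- We join $i$ to $k(i)-2$ new players, its *supports*, and attach a latch to one of them. A support has degree at most $2$, so it always updates to $1$.
- We add a *block*, which is a complete bipartite graph between $k(i)$ *ports* of type $1-s_i$ and $k_{1-s_i}$ *relays* of type $s_i$. Each member $j$ has exactly $k(j)$ neighbors in the block. One port is the *input* and the others are *outputs*. Two outputs are joined to $i$.

For each type, arrange the $\nu$ blocks of the middle players of that type in a chain. Identify the input of every block except the first with an output of the preceding block. Hubs have degree at most $d$, and all other degrees are at most $2k+1$.

*Dynamic policy.* Force the first input of each chain to play $0$ at times $0$ and $1$. The relays of a block play $1$ one step after its input plays $0$, and all its ports play $0$ one step after that. By induction, all ports play $0$ and all relays play $1$ from time $2\nu$ on. The latches are set from time $4$ on, and the hubs play $0$ from time $2$ on unless forced.

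At time $n-2\ge2\nu$, a middle player $i$ has at most $k(i)-1$ nonzero neighbors, namely its supports and its partner. So all middle players play $1$ at time $n-1$. At that time, force all hubs to play $1$. Each middle player $i$ now sees $k(i)$ neighbors playing $1$. At time $n$, the middle players, hubs and ports all play $0$ and the latches are set, so $a^n$ is anti-coordinated.

At time $n+1$, force the profile obtained from $a^n$ by moving all ports to $1$ and all relays to $0$. This profile is anti-coordinated. Every player $j$ at $0$ has at least $k(j)$ neighbors at $1$; for a middle player these are its supports and its two outputs. The profile is thus a fixed point of $\Phi$, and control can stop. Only $2q+4$ interventions occur by time $n$, so $J_d\le(2q+4)/n$.

*Static policies.* The *territory* of a middle player consists of the player, its supports, their latch, and the relays and outputs of its block. Territories are disjoint. It suffices to show that a feasible static policy pins at least two players in the union of the territories of any two partners.

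Suppose one of the partners ends at $1$. Its support carrying the latch ends at $0$, so this support is pinned. The latch contains a second pinned player by Lemma 6(b).

Suppose instead that both end at $0$, and that the territory of one of them, say $i$, contains no pinned player. An output of its block can play $1$ only after some relay of the block has played $0$. A relay can play $0$ only after all the outputs have played $1$. So no output ever plays $1$. The only neighbors of $i$ that can play $1$ are then its hub and its $k(i)-2$ supports, and $i$ cannot end at $0$. Hence both territories contain a pinned player. ∎

### D. Discussion

In the trees above, the hub is forced to play the opposite of its final action, and the final profile has players of both types at $1$. Both features are needed to do better than two interventions per static player (see the Appendix for the proof).

**Proposition 3.** *Suppose a feasible policy makes $\mu<\infty$ interventions and has final profile $\bar a$. Then $\mu\ge2J_s$ if either*

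*(a) every forced action equals the final action of the player concerned, or*

*(b) in $\bar a$, all players of one type play $1$ and all players of the other type play $0$.*

The temporary policies in [1] for stars, odd lines and rings aim at profiles of the form (b). This explains why those benchmarks show no gain from timing.

## VI. Conclusion

We compared static and dynamic control of learning in anti-coordination network games. On networks of maximum degree $d$, dynamic control reduces the number of controlled players by a factor of at most $1+\frac{k}{k+1}d$. For payoff constants in $(0,1)$ and $d\ge k+2$, trees attain the integer part of this factor. The corresponding bounds for the number of interventions and for the cost $J_d$ are sharp up to additive terms, under the assumptions of Propositions 1(b) and 2. For the payoff constants in $(0,1)$ that Proposition 2 does not cover, our results only place the worst-case ratio $J_s/(nJ_d)$ between $\kappa d/2-1$ and $d+1$ for $d\ge k^2$. The leading constant in that range remains open.

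## Appendix

### A. Proof of Lemma 1

Write $a\preceq a'$ if every player that is decided in $a$ has the same action in $a'$. By (1), $a\preceq a'$ implies $\Phi(a)\preceq\Phi(a')$. A static policy has $a^0\preceq a^1$, and so $a^t\preceq a^{t+1}$ for all $t$. Each step that changes the profile decides a new player, and the trajectory is constant after the first step that does not. Hence $a^t=a^n$ for $t\ge n$, and $a_i^n=\Phi_i(a^n)$ for $i\notin Y$.

We show $a_i^n=b_i$ by induction on the rank, the claim being clear on $Y$. If $b_i=1$, then all neighbors of $i$ have $b_j=0$. By (i) and the induction hypothesis, fewer than $k(i)$ of them are nonzero in $a^n$, so $a_i^n=1$. If $b_i=0$, then (ii) and the induction hypothesis give $\ell(i)$ neighbors that play $1$ in $a^n$, so $a_i^n=0$. ∎

### B. Proof of Lemma 2

(a) Let $X=\bigcup_{t\le T}X^t$. For $i\notin X$, let $p_i$ and $z_i$ be the first times $t\le T$ with $a_i^t=1$ and $a_i^t=0$, respectively, or $\infty$ if there is no such time. Condition (R1) holds because $a_i^0=\epsilon$ and $i$ is decided at time $T$.

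If $p_i<\infty$, then all but at most $k(i)-1$ neighbors play $0$ at time $p_i-1$. Each of those has $z_j<p_i$, whether or not it lies in $X$. This is (R2). If $z_i<\infty$, then at least $\ell(i)$ neighbors play $1$ at time $z_i-1$, which gives (R3). Players with $z_i=\infty$ play $1$ in $a^T$, which gives (R4).

(b) Let $X=\bigcup_tX^t$, and take first times over all $t\ge0$. Conditions (R1)–(R4) follow as in (a).

A player $i\notin X$ that plays $1$ at a time $t\ge T$ has all its neighbors at $0$, so it plays $1$ again. Hence each $i\notin X$ changes its action at most once after time $T$. Choose $t\ge T$ with $a_i^{t+1}=a_i^t$ for all $i\notin X$, and set $\bar a=a^t$. This profile is $1$ on $I$ and $0$ on $O$. If $i\notin X$ and $\bar a_i=0$, then $\Phi_i(\bar a)=0$, so $i$ has at least $\ell(i)$ neighbors playing $1$. The record is stable.

(c) Once time $T$ and the last intervention have passed, the argument in (b) applies to all players. So the trajectory is eventually equal to an anti-coordinated fixed point $\bar a$ of $\Phi$.

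Define the *class* of a pair $(i,t)$ as the parity of $s_i+t$. Choose a class that contains at most $\mu/2$ interventions, and let $X$ be the set of players controlled in that class. For $i\notin X$, define $p_i$ and $z_i$ using only the times $t$ for which $(i,t)$ is in the chosen class. At those times $i$ is uncontrolled, and for $t\ge1$ the pairs $(j,t-1)$ with $j\in\mathcal N_i$ are in the same class. So (R2) and (R3) follow as in (a). Every player takes its action in $\bar a$ at times of both parities, which gives (R1), (R4) and stability. ∎

### C. Proof of Proposition 3

Take the set $X$ and the record constructed in the proof of Lemma 2(c). We apply Lemma 1 with $Y=X$ and $b=\bar a$. For $i\notin X$, let $\tau_i=p_i$ if $\bar a_i=1$, and $\tau_i=z_i$ otherwise. Condition (i) follows from (R2).

For condition (ii), let $i\notin X$ have $\bar a_i=0$. At least $\ell(i)$ neighbors $j$ play $1$ at time $z_i-1$, and they have $p_j<z_i$. It remains to see that they satisfy $\bar a_j=1$. In case (b), this holds for all neighbors of $i$. In case (a), monotonicity of $\Phi$ and $\Phi(\bar a)=\bar a$ give $a^t\preceq\bar a$ for all $t$ by induction, so it holds again. Therefore $J_s\le|X|\le\mu/2$. ∎

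## References

[1] C. Eksin and K. Paarporn, "Control of learning in anti-coordination network games," arXiv:1812.03366, 2018; *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 4, pp. 1823–1835, 2020. Numbering follows the arXiv version.

[2] S. Das and C. Eksin, "Average submodularity of maximizing anticoordination in network games," arXiv:2207.00379, 2022.

[3] Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and A. Vullikanti, "Networked anti-coordination games meet graphical dynamical systems: Equilibria and convergence," in *Proc. AAAI*, 2023.

[4] G. Como, S. Durand, and F. Fagnani, "Optimal targeting in super-modular games," *IEEE Trans. Autom. Control*, vol. 67, no. 12, pp. 6366–6380, 2022.

[5] C. Su and J. Pang, "Sequential control of Boolean networks with temporary and permanent perturbations," arXiv:2004.07184, 2020.

[6] H. Soltani, A. N. Zehmakan, and A. B. Hushmandi, "Minimum target sets in non-progressive threshold models: When timing matters," arXiv:2307.09111, 2023.

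[7] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz, "Combinatorial model and bounds for target set selection," *Theor. Comput. Sci.*, vol. 411, pp. 4017–4022, 2010.

[8] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, pp. 187–189, 1980.

[9] G. Como, F. Fagnani, and S. Durand, "Intervention problems in the linear threshold model: A general formulation and new results," arXiv:2609.17146, 2026.
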